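# The Critical Depth of Message Passing Neural Networks on Large Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message passing neural network (MPNN) with mean aggregation gives nearly the same output on a large random graph as on the model that generated it, uniformly over all Lipschitz message and update functions. The known bound is exponential in the depth, even when these functions are 1-Lipschitz. We determine the worst-case error up to a constant factor, jointly in the number of nodes $N$, the depth $T\ge2$ and the Lipschitz bound $L\ge1$. For latent dimension $D$ it is $L^{2T}\min\{1,(T^{D+2}/N)^{1/\max(2,D)}\}$, with an additional logarithm when $D=2$. The lower bound is attained by one fixed model with a scalar signal, and by networks of logarithmic width. Thus 1-Lipschitz networks have a critical depth $N^{1/(D+2)}$. Below it they generalize uniformly. At that depth, wide networks can fit arbitrary labels with a constant margin on $\exp(cN^{D/(D+2)})$ graphs from a single model. We also find the sharp convergence rate when messages depend only on the sender, in which case the critical depth is polynomially larger.

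## 1 Introduction

MPNNs are the standard models for learning from graphs. Their parameters do not refer to a particular graph, so it is natural to ask whether they treat two large graphs from the same source alike. With mean aggregation and edge weights $w_{i,j}$, layer $t$ computes
$$
\mathbf f_i^{(t)}=\Psi^{(t)}\Big(\mathbf f_i^{(t-1)},\ \frac{\sum_j w_{i,j}\,\Phi^{(t)}(\mathbf f_i^{(t-1)},\mathbf f_j^{(t-1)})}{\sum_j w_{i,j}}\Big).\tag{1}
$$
The output is the average of the features of the last layer $T$.

Maskey, Levie, Lee and Kutyniok [MLLK22] consider graphs whose $N$ nodes are sampled from a $D$-dimensional metric space, with weights given by a Lipschitz kernel $W$. They prove that the output on the graph approaches the output on the model at rate $\sqrt{\log N}\,N^{-1/(2D+2)}$. Their bound is uniform over all $L$-Lipschitz $\Phi^{(t)},\Psi^{(t)}$ and does not depend on the width. It therefore applies to trained networks.

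The constant in that bound is exponential in $T$, and the authors suggest regularization as a remedy [MLLK22, Remarks 3.2 and 3.4]. Their recursion multiplies the error in each layer by $L(1+8L^2\|W\|_\infty^2/\mathrm d_{\min}^2)^{1/2}$, where $\mathrm d_{\min}$ bounds the kernel degree from below. At $L=1$ this factor is still at least 3, so the bound covers only depth $O(\log N)$.

In this paper we find how far the result can be improved. At $L=1$ the exponential can be removed, but a power of $T$ that depends on the dimension cannot. A network of depth $T$ behaves as if the graph had only $N/T^{D+2}$ nodes.

### 1.1 Why the Case $L=1$ Is Decisive

All Lipschitz constants refer to the maximum norm, as in [MLLK22]. If $L<1$, the largest distance between features of any two inputs shrinks by a factor $L$ per layer. Deep networks then cannot separate even different classes with a fixed margin. If $L>1$, the uniform error is exactly $L^{2T}$ times the error at $L=1$ (Lemma A.1). So $L=1$ is the strongest regularization under which deep networks remain useful, and it determines the error for all larger $L$.

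This case also tests a premise of [MLLK22, Section 1.1], that MPNNs should not be expected to separate graphs sampled from one graphon. Large Lipschitz constants can of course magnify sampling noise. We show that depth alone does so as well, although no message or update function increases any distance.

### 1.2 Related Work

Convergence of a fixed network to a continuous limit is studied in [LHB+21, KBV20], and for general aggregations in [CKTV24]. The bound of [MLLK22] is extended to sparse and noisy graphs in [MKL24], again with a constant exponential in the depth. [KV26] uses convergence results to study node-level learning from one graph. Other works prove that MPNNs are Lipschitz in the cut distance [Lev23] or in iterated transport distances [CLM+22, BLH+23, RJL24]. We are not aware of an earlier result that determines the uniform sampling error when the depth grows with $N$.

At fixed depth, our rate is the classical Wasserstein rate of an empirical measure, and we use the nested partitions of that theory [Dud69, BLG14, WB19]. Our layerwise comparison is related to the transport recursion of [CLM+22]. The new parts are the dependence on $T$ and the networks that attain it.

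[GR24] compares the expressivity of messages that depend on both endpoints with those that depend on the sender only. [CL24] shows that Lipschitz functionals of random measures can have very poor sample complexity. Theorem 3.4 exhibits a related effect within a single random graph model.

### 1.3 Main Contributions

**Theorem 1.1** (Informal version of Theorems 3.1 and 3.2). *Let $L\ge1$, $T\ge2$ and $D\ne2$. In the worst case over random graph models of dimension $D$,*
$$
\mathbb E\sup_\Theta\|\Theta(\mathrm{graph})-\Theta(\mathrm{model})\|_\infty\ \asymp\ L^{2T}\min\Big\{1,\Big(\frac{T^{D+2}}N\Big)^{1/\max(2,D)}\Big\}.
$$
*For $D=2$ there is an additional logarithmic factor in both directions.*

We also show that $N^{1/(D+2)}$ is the threshold depth for uniform generalization of 1-Lipschitz networks (Theorem 3.4 and Corollary 3.5). For messages that depend only on the sender, as in GraphSAGE [HYL17], the sharp convergence rate is instead linear in $T$ (Theorem 3.3).

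## 2 Preliminaries

We write $\lambda(g)=\int g\,d\lambda$ and $u_+=\max(u,0)$.

### 2.1 Message Passing Neural Networks

An MPNN of depth $T$ is a sequence $\Theta=(\Phi^{(t)},\Psi^{(t)})_{t=1}^T$ of message and update functions, acting by (1). Its *width* is the largest dimension of a feature or message.

The class $\mathrm{Lip}^T_{L,B}$ consists of the MPNNs, of any width, whose message and update functions are $L$-Lipschitz and whose *formal biases* $\|\Phi^{(t)}(0,0)\|_\infty$ and $\|\Psi^{(t)}(0,0)\|_\infty$ are at most $B$. An MPNN is *sender-only* if no $\Phi^{(t)}$ depends on its first argument.

### 2.2 Random Graph Models

The following are the assumptions of [MLLK22].

**Definition 2.1.** A *random graph model (RGM) of dimension $D>0$* consists of a compact metric space $(\chi,d)$, a Borel probability measure $\mu$, a kernel $W:\chi^2\to[0,\infty)$ and a signal $f:\chi\to\mathbb R^F$, such that:

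1. $\operatorname{diam}\chi\le1$, and for $0<\varepsilon\le1$ the space is covered by at most $C_\chi\varepsilon^{-D}$ balls of radius $\varepsilon$.
2. $W$ is $L_W$-Lipschitz in each variable, $W(x,x)>0$, and $\mu(W(x,\cdot))\ge\mathrm d_{\min}>0$ for all $x$.
3. $f$ is $L_f$-Lipschitz.

We put $\kappa=L_W/\mathrm d_{\min}$. A graph drawn from the RGM has independent nodes $X_1,\dots,X_N\sim\mu$, weights $W(X_i,X_j)$ and features $f(X_i)$. We identify it with $\mu_N=\frac1N\sum_i\delta_{X_i}$.

### 2.3 Continuous Message Passing Neural Networks

For a probability measure $\lambda$ on $\chi$, let
$$
\mathrm d_\lambda(x)=\lambda(W(x,\cdot)),\qquad P^\lambda_x(dy)=\frac{W(x,y)}{\mathrm d_\lambda(x)}\,\lambda(dy).
$$
Starting from $f^{(0)}_\lambda=f$, define
$$
f_\lambda^{(t)}(x)=\Psi^{(t)}\Big(f_\lambda^{(t-1)}(x),\int\Phi^{(t)}\big(f_\lambda^{(t-1)}(x),f_\lambda^{(t-1)}(y)\big)P_x^\lambda(dy)\Big),\qquad\Theta(\lambda)=\lambda\big(f_\lambda^{(T)}\big).
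$$
For $\lambda=\mu_N$ these expressions are defined at the nodes and agree with (1). For $\lambda=\mu$ they give the continuous MPNN of [MLLK22]. The *uniform convergence error* is
$$
\mathcal E_{L,T}=\sup_{\Theta\in\mathrm{Lip}^T_{L,B}}\|\Theta(\mu_N)-\Theta(\mu)\|_\infty.
$$
By Lemma A.1 it does not depend on $B\ge0$.

### 2.4 Data Distribution for Graph Classification Tasks

A *task of dimension $D$* consists of $\Gamma$ RGMs of dimension $D$, class probabilities $\gamma_1,\dots,\gamma_\Gamma$, and a bounded loss $\mathcal L$ that is $L_{\mathcal L}$-Lipschitz in the network output. An example is obtained by drawing a class and then an $N$-node graph from its RGM. Let $R_{\rm emp}$ be the mean loss on $m$ independent examples and $R_{\rm exp}$ the expected loss. The *uniform generalization error* is
$$
GE=\sup_{\Theta\in\mathrm{Lip}^T_{1,1}}|R_{\rm emp}(\Theta)-R_{\rm exp}(\Theta)|,
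$$
where the output dimension is fixed by the loss.

## 3 Convergence and Generalization of Deep MPNNs

Put $T_*=N^{1/(D+2)}$. Let $\omega_D(u)=1$ for $u<1$, and for $u\ge1$ let
$$
\omega_D(u)=\begin{cases}u^{-1/2},&D<2,\\u^{-1/2}(1+\log u),&D=2,\\u^{-1/D},&D>2.\end{cases}
$$
All lower bounds use one RGM $\mathcal M_D$ of dimension $D$, defined in Section 4. In statements about $\mathcal M_D$, the positive constants $c,C,N_0$ depend only on $D$.

### 3.1 Convergence

**Theorem 3.1.** *For every RGM of dimension $D$ and all $N,T,L\ge1$,*
$$
\big(\mathbb E\,\mathcal E_{L,T}^2\big)^{1/2}\le C(1+\kappa)^2L_f\,L^{2T}\,\omega_D\big(N/T^{D+2}\big),
$$
*where $C$ depends only on $D$ and $C_\chi$.*

Our main result is that this cannot be improved in any regime of $N$, $T$ and $L$.

**Theorem 3.2.** *Let $N\ge N_0$, $T\ge2$ and $L\ge1$, and draw $\mu_N$ from $\mathcal M_D$. With probability at least $1/256$ there is a network $\Theta\in\mathrm{Lip}^T_{L,0}$, with scalar output and width at most $C\log N$, such that*
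$$
\Theta(\mu_N)-\Theta(\mu)\ge c\,L^{2T}\,\omega_D\big(N/T^{D+2}\big).
$$

The proofs are in Appendices B.2 and C.2. The exponent $D+2$ requires messages that depend on the receiver, as the next result shows. Let $\mathcal E^{\rm send}_T$ be defined like $\mathcal E_{1,T}$, with the supremum restricted to sender-only networks.

**Theorem 3.3.** *For every RGM of dimension $D$ and all $N,T\ge1$,*
$$
\big(\mathbb E(\mathcal E_T^{\rm send})^2\big)^{1/2}\le C(1+\kappa)^2L_f\min\{1,T\omega_D(N)\},
$$
*with $C$ as in Theorem 3.1. For $\mathcal M_D$ and $N\ge N_0$, with probability at least $1/512$, some sender-only network in $\mathrm{Lip}^T_{1,0}$ of width $2\lceil3D\rceil$ has error at least $c\min\{1,T\omega_D(N)\}$.*

The proof is in Appendices B.2 and C.3.

**Discussion and comparison to other convergence results.** Table 1 compares the bounds at $L=1$. Our example has a dense kernel with constant degrees and almost constant weights. The loss with depth is therefore not caused by a small $\mathrm d_{\min}$.

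| | Error | Depths for which it vanishes | Matching lower bound |
|---|---|---|---|
| [MLLK22] | $C^T\sqrt{\log N}\,N^{-1/(2D+2)}$ | $T\le c\log N$ | no |
| Theorems 3.1, 3.2 | $(T^{D+2}/N)^{1/\max(2,D)}$ | $T=o(N^{1/(D+2)})$ | yes |
| Theorem 3.3 (sender-only) | $TN^{-1/\max(2,D)}$ | $T=o(N^{1/\max(2,D)})$ | yes |

*Table 1: Uniform convergence for $L=1$ and $D\ne2$. Errors are capped at order 1.*

### 3.2 Generalization

At the critical depth, 1-Lipschitz networks can recognize individual samples of one model.

**Theorem 3.4.** *Let $N\ge N_0$, $T\ge2$ and $m\le\exp(cT_*^D)$, and put $\rho=c\min\{1,T/T_*\}^2$. Draw independent graphs $\mu_N^1,\dots,\mu_N^m$ from $\mathcal M_D$. With probability at least $1-\exp(-cT_*^D)$, for every $S\subset\{1,\dots,m\}$ there is $\Theta\in\mathrm{Lip}^T_{1,1}$, with output in $[0,1]$ and width at most $m+C\log N$, such that:*

1. *$\Theta(\mu_N^i)\ge\rho$ for $i\in S$, and $\Theta(\mu_N^i)=0$ for $i\notin S$.*
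2. *$\Theta$ vanishes on a new $N$-node graph from $\mathcal M_D$ with probability at least $1-\exp(-cT_*^D)$.*

**Corollary 3.5.**

*(a) For every task of dimension $D$ there is $C'$, depending only on its RGMs, such that*
$$
(\mathbb E\,GE^2)^{1/2}\le\|\mathcal L\|_\infty\sqrt{\Gamma/m}+C'L_{\mathcal L}\,\omega_D\big(N/T^{D+2}\big).
$$

*(b) There is a binary task of dimension $D$ for which $\mathbb E\,GE\ge c\min\{1,T/T_*\}^2$ whenever $N\ge N_0$, $T\ge2$ and $m\le\exp(cT_*^D)$.*

*In particular, let $N,m\to\infty$ with $\log m=o(N^{D/(D+2)})$. Then $\mathbb E\,GE\to0$ for every task of dimension $D$ if and only if $T=o(N^{1/(D+2)})$.*

The proofs are in Appendix D.

**Comparison to other generalization bounds.** The second term in (a) does not decay in $m$. By contrast, [MLLK22, Theorem 3.3] states $\mathbb E\,GE^2=O(1/m)$ at fixed depth, with a constant independent of the width and of $N$. That statement cannot hold in this generality: part (b) with $T=2$ and $m=N^3$ gives $\mathbb E\,GE^2\ge cN^{-4/(D+2)}\ge cm^{-2/3}$. In [MLLK22, Appendix C.2], the factor $1/m$ arises from treating the expected supremum of a squared sample mean as a variance. The convergence theorem of that paper is not affected.

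## 4 The Extremal Example

Let
$$
n=\lceil3D\rceil,\qquad r=2^{-n/D}\le\tfrac18,\qquad p=\tfrac1{4n}.
$$
Let $K$ be the set of sign arrays $x=(x_{a,k})$, with $1\le a\le n$, $k\ge1$ and $x_{a,k}\in\{-1,1\}$. We call $k$ the *level*. If $x,x'$ first differ at level $k$, put $d(x,x')=r^{k-1}$. A *cell of level $k$* is a subset of $K$ obtained by prescribing the first $k$ levels. There are $2^{nk}=r^{-kD}$ such cells, each of diameter $r^k$.

The space $\chi$ consists of $K$ and $2n$ further points $\pm1,\dots,\pm n$, called *anchors*. Each anchor has distance 1 from every other point. The measure $\mu$ gives mass $p$ to each anchor and spreads mass $1/2$ uniformly over $K$. The signal is $f=0$ on $K$ and $f(s)=s$ at an anchor $s$.

Put $\varphi_a(x)=\sum_{k\ge1}r^kx_{a,k}$ on $K$, and $\varphi_a=0$ on the anchors. Put $\psi_a=\mathbf 1_{\{f=a\}}-\mathbf 1_{\{f=-a\}}$, which we also regard as a function of the signal value. The kernel is
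$$
W(x,y)=1+\sum_{a=1}^n\big(\varphi_a(x)\psi_a(y)+\psi_a(x)\varphi_a(y)\big).\tag{2}
$$
Thus $W(x,\pm a)=1\pm\varphi_a(x)$ for $x\in K$, and $W=1$ within $K$ and between anchors. This defines $\mathcal M_D$.

Since $|\varphi_a|\le1/7$, the kernel takes values in $[6/7,8/7]$. It is symmetric and 1-Lipschitz in each variable, and $\mathrm d_\mu\equiv1$. The signal is $2n$-Lipschitz. Covering $K$ by cells shows that $C_\chi=r^{-D}+2n$ is admissible. Hence $\mathcal M_D$ satisfies Definition 2.1. Halving $W$ gives a kernel with values in $[0,1]$ and changes no network output.

We describe the idea behind Theorem 3.2. Addition is not 1-Lipschitz in the maximum norm. It becomes so when one summand lies in a short interval and the other depends on a well-separated discrete variable. The network uses this in two phases.

1. **Magnification.** In each layer, a node reads its position from its weights to the anchors and adds the result to its features. After $T/2$ layers, different cells of diameter about $1/T$ have features at constant distance. There are about $T^D$ such cells.
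2. **Counting.** The empirical masses of these cells deviate from their means by about $\sqrt{T^D/N}$ in total. Each remaining layer adds this deviation to a counter.

The counter reaches order $T\sqrt{T^D/N}$, which is constant at $T=T_*$. For $D\ge2$, smaller cells also contribute.

## 5 Conclusion

Under the assumptions of [MLLK22], the worst-case uniform convergence error is of order $L^{2T}\omega_D(N/T^{D+2})$. Requiring all message and update functions to be 1-Lipschitz allows polynomial depth, up to $N^{1/(D+2)}$ and no further.

These are worst-case statements about weighted graphs and Lipschitz constants in the maximum norm. The example has clusters at every scale, and the critical depth may be larger for a smooth density on a connected manifold. Our networks are constructed from the sample, and we make no claim that training finds them. It remains open whether constant width suffices in Theorem 3.2.

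# Appendix

## A Definitions and Notation

We write $\operatorname{osc}_Qg=\sup_{x,y\in Q}\|g(x)-g(y)\|_\infty$, and omit $Q$ when it is the whole domain. The map $\operatorname{clip}_I$ is the nearest-point projection onto an interval $I$. For a random variable, $\|Y\|_2=(\mathbb EY^2)^{1/2}$. Our suprema over networks are measurable, since they are suprema of continuous functions of the nodes.

A vector-valued map is 1-Lipschitz exactly when each coordinate is. Maxima, minima and compositions of 1-Lipschitz functions are 1-Lipschitz. The other standard tools are stated in Appendix E.

**Lemma A.1.**

*(a) For every MPNN $\Theta$ there is one with the same dimensions and Lipschitz constants, zero formal biases, and output $\Theta-b$. Here $b$ is the output of $\Theta$ on the zero signal. The sender-only property is preserved.*

*(b) Let $L\ge1$. Multiplication by $L^{2T}$ maps the functions computed by $\mathrm{Lip}^T_{1,0}$ onto those computed by $\mathrm{Lip}^T_{L,0}$, and at most doubles the required width. In particular, $\mathcal E_{L,T}=L^{2T}\mathcal E_{1,T}$.*

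*Proof.* (a) Put $b_0=0$, $a_t=\Phi^{(t)}(b_{t-1},b_{t-1})$ and $b_t=\Psi^{(t)}(b_{t-1},a_t)$. Use the functions
$$
\Phi^{(t)}(u+b_{t-1},v+b_{t-1})-a_t,\qquad\Psi^{(t)}(u+b_{t-1},z+a_t)-b_t.
$$
Averaging commutes with adding constants, so the new features are $f^{(t)}_\lambda-b_t$.

(b) In layer $t$ write $s=L^{2t-2}$. If $\Phi,\Psi$ are $L$-Lipschitz, then $\Phi(su,sv)/(Ls)$ and $\Psi(su,Lsz)/(L^2s)$ are 1-Lipschitz. They produce the features $L^{-2t}f_\lambda^{(t)}$.

Conversely, if $\Phi,\Psi$ are 1-Lipschitz, use
$$
\tilde\Phi(u,v)=\big(Lu,\ Ls\,\Phi(u/s,v/s)\big),\qquad\tilde\Psi\big(u,(u',z)\big)=L^2s\,\Psi\Big(\frac{u'}{Ls},\frac z{Ls}\Big).
$$
These are $L$-Lipschitz and produce $L^{2t}f_\lambda^{(t)}$. Both operations preserve zero biases. ∎

From now on $L=1$, and we may ignore biases when bounding differences of outputs.

## B Convergence Analysis

In this appendix $P_x=P_x^\mu$ and $f^{(t)}=f_\mu^{(t)}$. Hats denote the same objects for $\mu_N$. We put $\Lambda=T$ for general networks and $\Lambda=1$ for sender-only networks.

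### B.1 Preparation

For bounded measurable $g$,
$$
|P_xg-P_{x'}g|\le\kappa\,d(x,x')\operatorname{osc}g.\tag{3}
$$
To see this, subtract a constant so that $P_{x'}g=0$. Then $|g|\le\operatorname{osc}g$, and $P_xg=\mathrm d_\mu(x)^{-1}\int(W(x,y)-W(x',y))g(y)\,d\mu(y)$.

**Lemma B.1.** *For $t\le T$, we have $\operatorname{osc}f^{(t)}\le L_f$, and $f^{(t)}$ is $(1+\kappa)\Lambda L_f$-Lipschitz. Moreover, $\|\Theta(\mu_N)-\Theta(\mu)\|_\infty\le L_f$.*

*Proof.* Consider the set of all layer-$t$ features, on the graph and on the model together. At $t=0$ its diameter is at most $L_f$. Forming pairs, applying a 1-Lipschitz map and taking averages do not increase diameters in the maximum norm. This proves the first and last claims.

Let $\ell_t$ be the Lipschitz constant of $f^{(t)}$. Changing the receiver from $x$ to $x'$ changes each message by at most $\ell_td(x,x')$. By (3), changing the averaging measure costs at most $\kappa L_fd(x,x')$. Hence $\ell_{t+1}\le\ell_t+\kappa L_f$. For sender-only networks the messages do not change, so $\ell_{t+1}\le\max(\ell_t,\kappa L_f)$. ∎

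Fix $J\ge1$. There are nested Borel partitions $\mathcal Q_0=\{\chi\},\mathcal Q_1,\dots,\mathcal Q_J$ such that $\mathcal Q_k$ has at most $C_\chi2^{(k+2)D}$ parts, each of diameter at most $2^{-k}$. To construct them, choose a $2^{-k-2}$-net for each $k\ge1$. Send a point to its nearest point in net $J$, send that point to its nearest point in net $J-1$, and continue, breaking ties in a fixed order. The parts are the fibres of these maps.

Put $v_k=\min(1,\Lambda2^{-k})$ and
$$
\Delta=\sum_{k=1}^Jv_{k-1}\sum_{Q\in\mathcal Q_k}|\mu_N(Q)-\mu(Q)|.
$$
Call $g:\chi\to\mathbb R$ a *step function* if it is constant on the parts of $\mathcal Q_J$, and put
$$
[g]=\max_{0\le k<J}\ \max_{Q\in\mathcal Q_k}\ \operatorname{osc}_Q(g)/v_k.
$$
Since $v_0=1$, we have $\operatorname{osc}g\le[g]$.

**Lemma B.2.** *For every step function $g$ and every node $x'$,*
$$
|\mu_N(g)-\mu(g)|\le[g]\Delta,\qquad|\hat P_{x'}g-P_{x'}g|\le[g]\big((1+2\kappa)\Delta+2\kappa2^{-J}\big).
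$$

*Proof.* Let $g_k$ equal $\inf_Qg$ on each $Q\in\mathcal Q_k$. Then $g_0$ is constant and $g_J=g$. The difference $g_k-g_{k-1}$ is constant on the parts of $\mathcal Q_k$ and lies in $[0,v_{k-1}[g]]$. Summing over $k$ gives the first bound.

For the second, subtract a constant so that $\hat P_{x'}g=0$. Then $|g|\le[g]$. The function $q=W(x',\cdot)/\mathrm d_\mu(x')$ is $\kappa$-Lipschitz with $\mu(q)=1$, so $0\le q\le1+\kappa$. As $\mu_N(qg)=0$, we have $P_{x'}g=(\mu-\mu_N)(qg)$.

Let $\bar q$ equal $\inf_Qq$ on each $Q\in\mathcal Q_J$. Replacing $q$ by $\bar q$ costs at most $2\kappa2^{-J}[g]$. Since $2^{-k}\le v_k$, we have $[\bar q]\le\kappa$, and therefore $[\bar qg]\le(1+2\kappa)[g]$. Apply the first bound to $\bar qg$. ∎

**Lemma B.3.** *For every sample and every network under consideration,*
$$
\|\Theta(\mu_N)-\Theta(\mu)\|_\infty\le4(1+\kappa)^2L_f\,T\,(\Delta+2^{-J}).
$$

*Proof.* Let $e_t$ be the supremum of $\|\hat f^{(t)}(x')-f^{(t)}(x)\|_\infty$ over all nodes $x'$ and all points $x$ in the same part of $\mathcal Q_J$ as $x'$. Then $e_0\le L_f2^{-J}$.

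Fix such a pair $x',x$. Let $F$ be a coordinate of $\Phi^{(t+1)}$ or its negative, and put
$$
U(y)=F\big(f^{(t)}(x),f^{(t)}(y)\big),\qquad\hat U(y')=F\big(\hat f^{(t)}(x'),\hat f^{(t)}(y')\big).
$$
Let $g$ equal $\inf_QU$ on each $Q\in\mathcal Q_J$. By Lemma B.1, $[g]\le(1+\kappa)L_f$.

If $y$ lies in the same part as the node $y'$, both arguments of $F$ differ by at most $e_t$. Since we use the maximum norm, $\hat U(y')\le U(y)+e_t$. Thus $\hat U\le g+e_t$ at the nodes, while $g\le U$ everywhere. Lemma B.2 and (3) give
$$
\begin{aligned}
\hat P_{x'}\hat U-P_xU&\le e_t+(\hat P_{x'}g-P_{x'}g)+(P_{x'}g-P_xg)\\
&\le e_t+3(1+\kappa)^2L_f(\Delta+2^{-J}).
\end{aligned}
$$
This holds for both signs and all coordinates. As $\Psi^{(t+1)}$ is 1-Lipschitz, the right side also bounds $e_{t+1}$.

The same comparison, with $U$ a signed coordinate of $f^{(T)}$, bounds the pooled error by $e_T+(1+\kappa)L_f\Delta$. Summing the increments finishes the proof. ∎

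### B.2 Proof of Theorem 3.1 and of the Upper Bound in Theorem 3.3

We have
$$
\Big\|\sum_{Q\in\mathcal Q_k}|\mu_N(Q)-\mu(Q)|\Big\|_2\le\sum_{Q\in\mathcal Q_k}\sqrt{\mu(Q)/N}\le\sqrt{|\mathcal Q_k|/N}.
$$
Put $u_k=\Lambda2^{-k}$ and $N'=N/\Lambda^{D+2}$. Then
$$
T\big(2^{-J}+\|\Delta\|_2\big)\le C\,\frac T\Lambda\Big(u_J+\frac1{\sqrt{N'}}\sum_{k=1}^J\min(1,u_k)\,u_k^{-D/2}\Big).\tag{4}
$$
Suppose $N'\ge1$. Put $\varepsilon=(N')^{-1/\max(2,D)}$, and let $J\ge1$ be least with $u_J\le\varepsilon$. Then $u_J\ge\varepsilon/2$.

The terms of the sum with $u_k>1$ add up to at most $C$. The others equal $u_k^{1-D/2}$. Their sum is at most $C$ if $D<2$, at most $C(1+\log N')$ if $D=2$, and at most $C\varepsilon^{1-D/2}$ if $D>2$. So (4) is at most $C(T/\Lambda)\,\omega_D(N')$.

Insert this in Lemma B.3. Together with the bound $L_f$ from Lemma B.1, which also covers $N'<1$, it gives both upper bounds at $L=1$. Lemma A.1 extends Theorem 3.1 to $L>1$. ∎

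## C Lower Bounds

We now work with $\mathcal M_D$ and put $\eta=p^2/4\le1/64$. We repeatedly use $\sum_{k\ge l}r^k\le\frac87r^l$.

### C.1 Preparation

**Lemma C.1** (Addition). *Let $V\subset\mathbb R^q$ be finite, $g:V\to\mathbb R$ and $I=[\alpha,\beta]$. Suppose that*
$$
|g(v)-g(v')|+(\beta-\alpha)\le\|v-v'\|_\infty\quad\text{for all distinct }v,v'\in V.
$$
*Then some 1-Lipschitz function on $\mathbb R\times\mathbb R^q$ equals $u+g(v)$ at every $(u,v)\in I\times V$.*

*Proof.* Take
$$
\min_{v'\in V}\Big(g(v')+\max\big\{\operatorname{clip}_I(u),\ \alpha+\|v-v'\|_\infty\big\}\Big).
$$
For $(u,v)\in I\times V$, the term $v'=v$ equals $g(v)+u$. Every other term is at least $g(v)+\beta$. ∎

Fix a level $J\ge1$ and put $\delta=pr^J/8$. Call a probability measure $\lambda$ *balanced* if $|\lambda(\{s\})-p|\le\delta$ for every anchor $s$. In that case $\lambda(K)\ge1/4$. The measure $\mu$ is balanced, and by bounded differences
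$$
\mathbb P(\mu_N\text{ is not balanced})\le4n\exp(-2N\delta^2).\tag{5}
$$

**Lemma C.2.** *If $\lambda$ is balanced, $x\in K$ and $|u|\le1$, then*
$$
\big|P_x^\lambda(\psi_a-u|\psi_a|)-2p(\varphi_a(x)-u)\big|\le pr^J/2.\tag{6}
$$
*Suppose also that $x'\in K$ satisfies $x_{a,k}\ne x'_{a,k}$ for some $k\le J$. If the numbers $z,z'$ lie within $pr^J/2$ of $2p\varphi_a(x)$ and $2p\varphi_a(x')$ respectively, then*
$$
|z-z'|\ge2pr^k.\tag{7}
$$

*Proof.* By (2), $|\mathrm d_\lambda(x)-1|\le2n\delta/7$. Since $W/\mathrm d_\lambda\le4/3$,
$$
\big|P_x^\lambda(\{\pm a\})-p(1\pm\varphi_a(x))\big|\le\tfrac43\big|\lambda(\{\pm a\})-p\,\mathrm d_\lambda(x)\big|\le2\delta.
$$
Multiply the two differences by $1-u$ and $-(1+u)$ and add. The total error is at most $4\delta$, which is (6).

Let $l\le k$ be the first level with $x_{a,l}\ne x'_{a,l}$. Then $|\varphi_a(x)-\varphi_a(x')|\ge\frac{12}7r^l$. Hence $|z-z'|\ge\frac{24}7pr^k-pr^J\ge2pr^k$. ∎

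The next lemma is the first phase of the network. Put
$$
A_{t,k}=pr^k+\min\big\{\tfrac14,\ 2\eta(t-1)r^k\big\}\le\tfrac9{32}.
$$

**Lemma C.3** (Magnification). *There are layers with 1-Lipschitz message and update functions with the following property. For every balanced $\lambda$ and $t\ge1$, the features after layer $t$ consist of $f$ and the $nJ$ coordinates*
$$
z_{a,k}(x)=\begin{cases}A_{t,k}\,x_{a,k},&x\in K,\\0,&x\text{ an anchor},\end{cases}\qquad a\le n,\ k\le J.
$$

*Proof.* Every update copies the receiver's signal $s$. In layer $t$, it ends by clipping coordinate $(a,k)$ to $[-b,b]$, where $b=\min\{A_{t,k},(1-|s|)_+\}$. This operation is 1-Lipschitz jointly in the coordinate and in $s$, and it gives zero at the anchors. So only receivers $x\in K$ need attention.

*Layer 1.* Send the messages $\psi_a$. They are 1-Lipschitz functions of the integer signal value, and we interpolate them linearly. By (6), the aggregated message lies within $pr^J/2$ of $2p\varphi_a(x)$. By (7), the map sending every such number to $pr^kx_{a,k}$ is well defined and 1-Lipschitz. Extend it to $\mathbb R$ and use it as the update.

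*Layer $t+1$.* Fix $(a,k)$. Let $I=[-A_{t,k},A_{t,k}]$, and let $V$ consist of the vectors
$$
v=\big(s,(A_{t,l}\,\xi_l)_{l<k}\big),\qquad s\in\{-n,\dots,n\},\quad\xi_l\in\{-1,1\}.
$$
With $u(\xi)=\sum_{l<k}r^l\xi_l$, put
$$
g(v)=\tfrac p2\big(\psi_a(s)-u(\xi)|\psi_a(s)|\big).
$$
We check the condition of Lemma C.1. If $s\ne s'$, then
$$
|g(v)-g(v')|+2A_{t,k}\le\tfrac27+\tfrac9{16}<1\le\|v-v'\|_\infty.
$$
If $s=s'$ and $\xi,\xi'$ first differ at $l<k$, then $|g(v)-g(v')|\le\frac87pr^l$, whereas
$$
\|v-v'\|_\infty-2A_{t,k}\ge2(A_{t,l}-A_{t,k})\ge2p(r^l-r^k)\ge\tfrac74pr^l.
$$

Apply the function of Lemma C.1 to the receiver's coordinate $z_{a,k}$, with $v$ formed from the sender's signal and the receiver's coordinates $(z_{a,l})_{l<k}$. The aggregated message at $x$ is
$$
Z=A_{t,k}x_{a,k}+\tfrac p2P_x^\lambda(\psi_a-u|\psi_a|),\qquad u=\sum_{l<k}r^lx_{a,l}.
$$
Since $x_{a,k}(\varphi_a(x)-u)\ge\frac67r^k$, inequality (6) gives
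$$
x_{a,k}Z\ge A_{t,k}+\tfrac p2\big(\tfrac{12}7-\tfrac12\big)pr^k\ge A_{t,k}+2\eta r^k\ge A_{t+1,k}.
$$
Clipping $Z$ therefore gives exactly $A_{t+1,k}x_{a,k}$. ∎

Fix $T\ge2$ and put $w_k=\min(1,Tr^k)$. A *test function* is a function $g:\chi\to[-\eta,\eta]$ that vanishes on the anchors, is constant on the cells of level $J$, and satisfies
$$
|g(x)-g(x')|\le\eta w_l\quad\text{whenever }x,x'\in K\text{ first differ at level }l\le J.
$$

**Lemma C.4** (Counting). *For test functions $g_1,\dots,g_q$ there is $\Theta\in\mathrm{Lip}^T_{1,1}$, of width at most $nJ+q+1$ and with output in $[0,\eta]$ on all inputs, such that for every balanced $\lambda$,*
$$
\tfrac1{16}\min\{\eta w_J,TH(\lambda)\}\le\Theta(\lambda)\le TH(\lambda),\qquad H(\lambda):=\max_i\lambda(g_i)_+.
$$

*Proof.* Use $t=\lceil T/2\rceil$ layers of Lemma C.3. Since $p\ge2\eta$,
$$
A_{t,k}\ge\min\{\tfrac14,2\eta tr^k\}\ge\eta w_k.
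$$
The resulting feature $v(y)=(f(y),z(y))$ takes values in a finite set $V$. It determines the anchor or the level-$J$ cell of $y$, so each $g_i$ is a function of $v$.

This function satisfies the condition of Lemma C.1 with $I=[0,\eta w_J]$. Indeed, points of $K$ that first differ at level $l\le J$ have feature distance at least $2\eta w_l\ge\eta w_l+\eta w_J$. An anchor has feature distance at least 1 from every other point.

In layer $t$, append counters $\zeta_i=0$ for $i\le q$. Each of the remaining $t'=\lfloor T/2\rfloor$ layers copies $v$ and sends the messages $\zeta_i(x)+g_i(y)$ from $y$ to $x$. The new counter is the aggregated message, clipped to $[0,\min\{\eta w_J,(1-|f(x)|)_+\}]$.

The counters vanish at the anchors. For $x\in K$ we have $P_x^\lambda g_i=\lambda(g_i)/\mathrm d_\lambda(x)$, because $W=1$ on $K\times K$. So at the end
$$
\zeta_i(x)=\min\{\eta w_J,\ t'\lambda(g_i)_+/\mathrm d_\lambda(x)\}.
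$$
Let the last update output $\max_i\zeta_i$. The claimed bounds follow from $\lambda(K)\ge1/4$ and $T/4\le t'/\mathrm d_\lambda(x)\le T$.

Finally, apply Lemma A.1(a) and add the constant $b\in[0,\eta]$ back in the last update. This preserves the output and makes all formal biases at most 1. ∎

The functions in these two lemmas can be chosen piecewise linear, and hence realized by ReLU multilayer perceptrons. The width bound concerns features and messages, not the size of these perceptrons.

It remains to choose test functions from the sample. Let $M_k=r^{-(k-1)D}$ be the number of cells of level $k-1$. For such a cell $Q$ put $Z_Q=\sum_{i:X_i\in Q}(X_i)_{1,k}$. Define
$$
\sigma_k(x)=x_{1,k}\operatorname{sign}(Z_Q)\quad(x\in Q),\qquad\sigma_k=0\text{ on the anchors},
$$
with $\operatorname{sign}0=1$. Then $\mu(\sigma_k)=0$ and $\mu_N(\sigma_k)=\frac1N\sum_Q|Z_Q|$.

For $1\le k_0\le J$ let
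$$
h=\sum_{k=k_0}^Jr^k\sigma_k,\qquad\Sigma=\sum_{k=k_0}^Jr^k\sqrt{M_k/N}.
$$
Since $\sigma_k$ depends only on the first $k$ levels,
$$
\|h\|_\infty\le\tfrac87r^{k_0},\qquad|h(x)-h(x')|\le3r^{\max(l,k_0)}\ \text{ if }x,x'\text{ first differ at level }l.\tag{8}
$$

**Lemma C.5.** *If $M_k\le N$, then $\mathbb E\mu_N(\sigma_k)\ge\frac14\sqrt{M_k/N}$. There is $C_1=C_1(D)$ such that, if $M_J\le N$ and $Nr^{2J}\ge C_1$, then with probability at least $1/256$ the measure $\mu_N$ is balanced and $\mu_N(h)\ge\Sigma/16$.*

*Proof.* The variable $Z_Q$ is a sum of $N$ independent centered variables with values in $\{-1,0,1\}$. It has $\mathbb EZ_Q^2=\nu:=N/(2M_k)\ge1/2$ and $\mathbb EZ_Q^4\le\nu+3\nu^2\le5\nu^2$. Hölder's inequality gives
$$
\mathbb E|Z_Q|\ge(\mathbb EZ_Q^2)^{3/2}(\mathbb EZ_Q^4)^{-1/2}\ge\sqrt{\nu/5}.
$$
Summing over $Q$ proves the first claim. The triangle inequality gives $\|\mu_N(\sigma_k)\|_2\le\sqrt{M_k/N}$.

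Thus $\mu_N(h)\ge0$ has mean at least $\Sigma/4$ and $L^2$ norm at most $\Sigma$. Choose $C_1$ so that (5) is at most $1/64$. Let $Y=\mu_N(h)\mathbf 1_{\{\mu_N\text{ balanced}\}}$. By Cauchy–Schwarz, $\mathbb EY\ge\Sigma/4-\Sigma/8$. The Paley–Zygmund inequality gives $\mathbb P(Y\ge\Sigma/16)\ge1/256$. ∎

### C.2 Proof of Theorem 3.2

By Lemma A.1 it suffices to treat $L=1$. We may assume $T\le T_*$. For larger $T$, use depth $\lfloor T_*\rfloor$, where the claimed bound is already of constant order, and append identity layers.

Put $N'=N/T^{D+2}\ge1$ and
$$
\varepsilon=\begin{cases}1,&D<2,\\(N')^{-1/4},&D=2,\\(N')^{-1/D},&D>2.\end{cases}
$$
Let $k_0$ be least with $Tr^{k_0}\le1$, and $J$ least with $Tr^J\le\varepsilon$. Then $1\le k_0\le J$, $r<w_{k_0}\le1$ and $r\varepsilon<w_J\le\varepsilon$.

We have $r^{-(J-1)}<T/\varepsilon\le N^\theta$, where $\theta=1/(D+2)$ for $D\le2$ and $\theta=1/D$ for $D>2$. Since $\theta D\le1$ and $\theta<1/2$, Lemma C.5 applies for $N\ge N_0$. Also $J\le C\log N$.

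By (8), $g=\eta Th/3$ is a test function. Let $\Theta$ be the network of Lemma C.4 for this one function. Since $\mu(g)=0$, we have $\Theta(\mu)=0$. On the event of Lemma C.5,
$$
\Theta(\mu_N)\ge c\min\{\varepsilon,T^2\Sigma\},\qquad T^2\Sigma=\frac{r^{D/2}}{\sqrt{N'}}\sum_{k=k_0}^Jw_k^{1-D/2}.
$$

- If $D<2$, the sum has one term, which is at least $r$.
- If $D=2$, the sum equals $J-k_0+1\ge c(1+\log N')$, and $\varepsilon\ge c\,\omega_2(N')$.
- If $D>2$, the last term is at least $\varepsilon^{1-D/2}=\varepsilon\sqrt{N'}$.

In each case $\Theta(\mu_N)\ge c\,\omega_D(N')$. ∎

### C.3 Proof of the Lower Bound in Theorem 3.3

Here the network adds a function of the position to a running average in every layer. The addition is made possible by the identity
$$
\|(u\mathbf 1+b,\ u\mathbf 1-b)\|_\infty=|u|+\|b\|_\infty,\qquad u\in\mathbb R,\ b\in\mathbb R^n.\tag{9}
$$

**The sample.** Let $k_0$ be a large constant, fixed below. Take $J=k_0$ if $D<2$. Otherwise let $J$ be least with $r^J\le N^{-1/4}$ if $D=2$, and with $r^J\le N^{-1/D}$ if $D>2$. For large $N$ we have $J\ge k_0$, Lemma C.5 applies, and
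$$
\Sigma=r^{D/2}N^{-1/2}\sum_{k=k_0}^Jr^{k(1-D/2)}\ge c\,\omega_D(N).
$$

Put $\xi_\lambda=\|\mathrm d_\lambda-1\|_\infty$. By (2), $\xi_\lambda\le\sum_a(|\lambda(\psi_a)|+|\lambda(\varphi_a)|)$. Hence $\xi_\mu=0$ and $\mathbb E\xi_{\mu_N}\le2n/\sqrt N$. By Markov's inequality, with probability at least $1/512$ both the event of Lemma C.5 and the bound $\xi_{\mu_N}\le1024n/\sqrt N$ hold.

Since $\Sigma\ge r^{k_0}\sqrt{M_{k_0}/N}$, (8) lets us fix $k_0=k_0(D)$ so that on this event
$$
3\,\xi_{\mu_N}\|h\|_\infty\le\tfrac12\mu_N(h).\tag{10}
$$
Fix such a sample and put
$$
g=\frac\eta3\min\Big\{1,\frac1{T\mu_N(h)}\Big\}\,h.
$$

**The recursion.** For $\lambda\in\{\mu,\mu_N\}$ write $(P\zeta)(x)=P_x^\lambda\zeta$. Define $\zeta_0=0$ and $\zeta_{t+1}=P\zeta_t+g$.

Since $P_x^\lambda\ge\frac34\lambda$ for all $x$, we have $\operatorname{osc}P\zeta\le\frac14\operatorname{osc}\zeta$. Hence $\operatorname{osc}\zeta_t\le3\|g\|_\infty$. Symmetry of $W$ gives $\lambda(\mathrm d_\lambda P\zeta)=\lambda(\mathrm d_\lambda\zeta)$, and so
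$$
|\lambda(P\zeta)-\lambda(\zeta)|=\big|\lambda\big((1-\mathrm d_\lambda)(P\zeta-\zeta)\big)\big|\le\xi_\lambda\operatorname{osc}\zeta.
$$
Therefore $|\lambda(\zeta_t)-t\lambda(g)|\le3t\xi_\lambda\|g\|_\infty$. With (10), this yields
$$
\mu(\zeta_t)=0,\qquad\tfrac12t\mu_N(g)\le\mu_N(\zeta_t)\le\tfrac32t\mu_N(g).
$$
In particular, $\|\zeta_t\|_\infty\le\eta/2+3\eta\le1/4$ for $t\le T$ and for both measures. Moreover,
$$
\mu_N(\zeta_T)-\mu(\zeta_T)\ge\tfrac\eta6\min\{1,T\mu_N(h)\}\ge c\min\{1,T\omega_D(N)\}.
$$

**The network.** It remains to compute the features $(f,\zeta_t)$ by 1-Lipschitz sender-only layers. A sender $y$ transmits the $2n$ numbers $\zeta_t(y)\pm\frac14\psi_a(y)$. Lemma C.1 allows this, with $V=\{-n,\dots,n\}$ and $I=[-\frac14,\frac14]$. The receiver $x$ obtains $(u\mathbf 1+b,u\mathbf 1-b)$, where $u=P\zeta_t(x)\in I$ and $b_a=\frac14P_x^\lambda\psi_a$.

For $x\in K$, (6) gives $\max_a|4b_a-2p\varphi_a(x)|\le pr^J/2$. Define $G(b)=g(x)$ for all pairs $(b,x)$ that satisfy this inequality. If $x,x'$ first differ at level $l\le J$, then (7) and (8) give
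$$
\|b-b'\|_\infty\ge pr^l/2\ge\eta r^l\ge|g(x)-g(x')|.
$$
If they agree up to level $J$, then $g(x)=g(x')$. So $G$ is well defined and 1-Lipschitz. Extend it to $\mathbb R^n$ with values in $[-\eta,\eta]$.

For integers $s$, $u\in I$ and $b\in\mathbb R^n$, define the new counter by
$$
(s,\ u\mathbf 1+b,\ u\mathbf 1-b)\longmapsto u+\mathbf 1_{\{s=0\}}G(b).
$$
For fixed $s$ this map is 1-Lipschitz by (9). For different $s$, its values differ by at most $\frac12+2\eta\le1$. It therefore has a 1-Lipschitz extension. With $s=f(x)$ it returns $\zeta_{t+1}(x)$. The last layer outputs only the counter, and Lemma A.1(a) removes the biases. ∎

## D Generalization Analysis

### D.1 Proof of Theorem 3.4

Let $J$ be least with $r^J\le1/T_*$, and put $\tau=\sqrt{M_J/N}\le1$. Using $N=T_*^{D+2}$, we get
$$
r^DT_*^D\le M_J\le T_*^D,\qquad\tau\ge c/T_*,\qquad w_J\ge r\min\{1,T/T_*\},\qquad N\delta^2\ge cT_*^D.
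$$
Let $\sigma^i$ be the function $\sigma_J$ built from graph $i$. Then
$$
g_i=\frac{\eta w_J}2\Big(\sigma^i-\frac\tau{16}\mathbf 1_K\Big)
$$
is a test function.

Changing one node changes $\mu_N^i(\sigma^i)=\frac1N\sum_Q|Z_Q|$ by at most $2/N$. Lemma C.5 and bounded differences give
$$
\mathbb P\big(\mu_N^i(\sigma^i)<\tau/8\big)\le e^{-M_J/128}.
$$
Outside this event, $\mu_N^i(g_i)\ge\eta w_J\tau/32$.

Now let $\lambda$ be a graph independent of graph $i$. Conditionally on graph $i$, the number $\lambda(\sigma^i)$ is a mean of $N$ independent centered variables in $[-1,1]$. Hence
$$
\mathbb P\big(\lambda(\sigma^i)>\tau/64\ \big|\ \mu_N^i\big)\le e^{-M_J/8192}.
$$
Outside this event, $\lambda(g_i)\le0$ whenever $\lambda$ is balanced, because then $\lambda(K)\ge1/4$.

These two probabilities and (5) are each at most $C\exp(-c_1T_*^D)$ for some $c_1>0$. Take $c\le c_1/4$ and $N$ large. By a union bound over graphs and ordered pairs, with probability at least $1-\exp(-cT_*^D)$ all $m$ graphs are balanced and
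$$
\mu_N^i(g_i)\ge\eta w_J\tau/32,\qquad\mu_N^j(g_i)\le0\quad(j\ne i).
$$

For $S=\emptyset$ use the zero network. Otherwise apply Lemma C.4 to $(g_i)_{i\in S}$. The output is zero on the graphs outside $S$. On those in $S$ it is at least
$$
\frac{\eta w_J}{16}\min\{1,T\tau/32\}\ge c\min\{1,T/T_*\}^2,
$$
after decreasing $c$ if necessary. On a new graph, the output is nonzero with probability at most $C(m+1)\exp(-c_1T_*^D)\le\exp(-cT_*^D)$. ∎

### D.2 Proof of Corollary 3.5

(a) Let $\mathcal E^i$ be the uniform convergence error of training graph $i$ relative to its own RGM, and let $m_j$ count the examples in class $j$. In both risks, replace the output on each graph by the output on its RGM. This gives
$$
GE\le\frac{L_{\mathcal L}}m\sum_i\mathcal E^i+L_{\mathcal L}\,\mathbb E\mathcal E^1+\|\mathcal L\|_\infty\sum_j\Big|\frac{m_j}m-\gamma_j\Big|.
$$
Take $L^2$ norms, and use Theorem 3.1 and $\sum_j\sqrt{\gamma_j/m}\le\sqrt{\Gamma/m}$.

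(b) Take equally likely classes $y=\pm1$ and the ramp loss $\mathcal L(z,y)=\min\{1,(1-yz)_+\}$. Class $+1$ has the model $\mathcal M_D$, and class $-1$ has any other RGM of dimension $D$. Condition on the labels, and apply Theorem 3.4 to the $m_+$ graphs of class $+1$, with $S$ containing all of them.

The network has nonnegative output, so its loss on class $-1$ is always 1. On the event of the theorem,
$$
R_{\rm emp}\le1-\rho\,m_+/m,\qquad R_{\rm exp}\ge1-\exp(-cT_*^D).
$$
Hence $\mathbb E\,GE\ge\rho/2-2\exp(-cT_*^D)$. Since $\rho\ge cT_*^{-2}$, this is at least $\rho/4$ for large $N$.

If $T=o(T_*)$, part (a) gives $\mathbb E\,GE\to0$. Otherwise part (b) keeps $\mathbb E\,GE$ bounded away from zero along a subsequence. ∎

## E Background

**Lipschitz extension** [McS34]. A real 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension to the whole space. If its values lie in a closed interval, clipping keeps the extension in that interval.

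**Bounded differences** [McD89]. Let $Y$ be a function of $N$ independent variables that changes by at most $b$ when one variable changes. For $t>0$, each of $\mathbb P(Y-\mathbb EY\ge t)$ and $\mathbb P(Y-\mathbb EY\le-t)$ is at most $\exp(-2t^2/(Nb^2))$.

**Paley–Zygmund inequality.** If $Y\ge0$ and $0<\mathbb EY^2<\infty$, then $\mathbb P(Y\ge\frac12\mathbb EY)\ge(\mathbb EY)^2/(4\,\mathbb EY^2)$.
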